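# Exponential Acceleration of Jointed Robots Sharing a Free Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-link robot on wheels that cannot slip sideways gains speed at most linearly in time if its joint moves at a bounded rate. We show that two such robots on a common, freely translating platform can gain speed exponentially. The model is the ideal one, without dissipation, collisions, or limits on forces. For all positive masses, lengths and inertias, there is a sinusoidal gait of arbitrarily small amplitude under which an open set of motions lock into circling in antiphase. Their speed is asymptotically multiplied in each cycle by a factor greater than one, given by an explicit line integral. A finite maneuver leads to such a motion from every initial state, unless both robots are front-to-back symmetric and at rest with their axes of symmetry parallel. With the same exception, a pair starting from rest with bounded joint rates can travel a distance $R$ in time of order $\log R$, and no faster. A solitary robot needs time at least of order $\sqrt R$. Stable exponential acceleration also occurs for one leader with any number of identical followers.

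## I. Introduction

A child on a swing gains energy by rising when the effective gravity is strong and sinking when it is weak. A robot circling on a free platform shakes that platform, and so supplies its neighbors with an effective gravity proportional to the square of its speed. This suggests that two robots might pump one another, the first modulating the gravity and the second working against it.

Moradi and Kelly [1] introduced two-link robots on a free platform as a mechanical analogue of a fish school. Their simulations show that one robot can help or hinder another over a few gait cycles. We ask how large this help can be in the long run. Does a companion change only the constant in a robot's law of acceleration, or can it change the law?

On fixed ground, the robot is a version of the roller racer studied by Krishnaprasad and Tsakiris [2]. Bizyaev, Borisov and Mamaev proved that periodic steering accelerates it without bound [3]. Unbounded acceleration is also known for other single vehicles [4], [5]; the speed of a rotor-driven Chaplygin sleigh, for example, grows like $t^{1/3}$. Work on vehicles coupled to a platform has addressed entrainment, stability and control [6], [7]. We know of no earlier exponential result for platform-coupled vehicles.

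Two ideas below come from other subjects. Antiphase locking is familiar from Blekhman's theory of unbalanced rotors on a common support [8]. Exponential energy growth under slow parameter cycles is known for billiards [9], [10], where it arises from transitions between ergodic components. Our motions instead remain near one stable relative equilibrium, and the gain comes from the rolling constraints.

In Section II we derive the model and the upper bounds. In Section III we prove exponential acceleration for a pair and compute its rate. In Section IV we determine the states from which it can be started and deduce the travel time. Section V treats larger schools.

## II. Dynamics of robots with direct joint control on a free platform

### A. A single robot

As in [1], each link has its wheel and its center of mass at its midpoint. The tail and head have masses $m_t,m_h$, inertias $J_t,J_h$ and *half*-lengths $\ell_t,\ell_h$, all positive. Put $m=m_t+m_h$ and $d=\ell_t+\ell_h$. The robot is *symmetric* if its two links have the same parameters.

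Identify the plane with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. Let the links have headings $\theta$ and $\theta+\alpha$, and let their wheels roll with speeds $v_t$ and $v_h$. Computing the joint's velocity from each link gives
$$v_t+i\ell_t\dot\theta=e^{i\alpha}\big(v_h-i\ell_h(\dot\theta+\dot\alpha)\big).$$
With $n_t=\ell_h+\ell_t\cos\alpha$ and $n_h=\ell_t+\ell_h\cos\alpha$, it follows that
$$v_t\sin\alpha=n_t\dot\theta+\ell_h\dot\alpha,\qquad v_h\sin\alpha=n_h\dot\theta+\ell_h\dot\alpha\cos\alpha. \tag{1}$$

The admissible velocities form a plane, on which $d\alpha\neq0$ for $|\alpha|<\pi$. Let $X$ be the rigid rolling motion $(v_t,v_h,\dot\theta)=(n_t,n_h,\sin\alpha)$, normalized to unit length in the kinetic energy metric. Let $Y$ be the admissible velocity orthogonal to $X$ with $\dot\alpha=1$. Write the robot's velocity relative to the platform as $\dot q=uX+\dot\alpha Y$.

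The linear momentum of $X$ is a positive multiple of $e^{i\theta}\Pi_0$, where $\Pi_0=m_tn_t+m_hn_he^{i\alpha}\neq0$. Denote its direction by the unit vector $\mathbf e=e^{i\psi}$. The robot's relative linear momentum $\Pi$ and its heading $\psi$ satisfy
$$\Pi=\big(ru+(b+is)\dot\alpha\big)\mathbf e,\qquad \dot\psi=\kappa u+g\dot\alpha, \tag{2}$$
where $r>0$, $b$, $s$, $\kappa$ and $g$ are analytic functions of $\alpha$. Mirror symmetry makes $r,s$ even and $b,\kappa$ odd. The function $\kappa$ has the sign of $\alpha$, and
$$s=-\frac{m_tm_h\ell_t\ell_h\sin^2\alpha}{|\Pi_0|},\qquad \frac{r^2}{m}+j\kappa^2=1,\qquad \kappa'(0)=\frac1{d\sqrt m}. \tag{3}$$
Here $j(\alpha)>0$ is the moment of inertia about the center of mass, and the middle identity says that $|X|=1$. The first identity follows from (1), since $|\Pi_0|s\dot\alpha=m_tm_h(n_tv_h-n_hv_t)\sin\alpha$.

Let $W$ be the platform's velocity. D'Alembert's principle along $X$ gives the momentum equation, in the manner of [11]:
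$$\dot u=\langle\dot q,\nabla_{\dot q}X\rangle-r\langle\mathbf e,\dot W\rangle=f(\alpha)\dot\alpha^2-r\langle\mathbf e,\dot W\rangle. \tag{4}$$
The first bracket and the connection are those of the kinetic energy metric, and $f=\langle Y,\nabla_YX\rangle$. The terms $\langle X,\nabla X\rangle$ vanish because $|X|=1$. Also $\langle Y,\nabla_XX\rangle=0$, because in steady rolling each link turns uniformly and its center accelerates perpendicularly to its wheel.

### B. Several robots

Place $N$ robots, not necessarily identical, on a platform of mass $M>0$ that translates freely. A numerical subscript, or $k$ or $l$, now labels a robot. Put $\varepsilon=1/(M+\sum m_k)$. In the inertial frame with zero total momentum, $W=-\varepsilon\sum\Pi_k$. Define
$$w_k=\langle\mathbf e_k,W\rangle,\qquad w_k^\perp=\langle i\mathbf e_k,W\rangle,\qquad p_k=u_k+r_kw_k.$$
Equations (2) and (4) become
$$\dot\psi_k=\kappa_k(p_k-r_kw_k)+g_k\dot\alpha_k,\qquad \dot p_k=f_k\dot\alpha_k^2+r_k'\dot\alpha_kw_k+r_k\dot\psi_kw_k^\perp, \tag{5}$$
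with $W$ determined by
$$W-\varepsilon\sum r_k^2w_k\mathbf e_k=-\varepsilon\sum\big(r_kp_k+(b_k+is_k)\dot\alpha_k\big)\mathbf e_k. \tag{6}$$
The operator on the left is uniformly positive definite because $r_k^2\le m_k$.

Fix any joint limit $\alpha_{\max}\in(0,\pi)$. A *gait* is a continuous, piecewise smooth curve $\alpha(t)$ with $|\alpha_k|<\alpha_{\max}$. A *state* is a triple $(\alpha,\psi,p)$. It is *at rest* if $p=0$ and *moving* otherwise. The equations have a scaling symmetry: if $(\alpha,\psi,p)(t)$ is a solution, so is $(\alpha,\psi,cp)(ct)$.

### C. Upper bounds

With the joints held fixed, $p=Gu$, where $G_{kl}=\delta_{kl}-\varepsilon r_kr_l\cos(\psi_k-\psi_l)$. The total kinetic energy is then
$$E=\tfrac12p^{\mathsf T}G^{-1}p.$$
We use this formula to define $E$ in general. It is comparable to $|p|^2$, and all speeds are $O(\sqrt E+|\dot\alpha|)$.

By (5), $\dot E$ is a cubic form in $(p,\dot\alpha)$ with bounded coefficients. It vanishes when $p=0$, and by conservation of energy when $\dot\alpha=0$. Hence $|\dot E|\le C|p||\dot\alpha|(|p|+|\dot\alpha|)$, and
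$$\Big|\frac d{dt}\log(E+v^2)\Big|\le Cv\qquad\text{whenever }|\dot\alpha|\le v. \tag{7}$$
No school with bounded joint rates accelerates faster than exponentially.

For $N=1$ we have $w^\perp=-\varepsilon s\dot\alpha$, so (5) takes the form $\dot p=F_1(\alpha)p\dot\alpha+F_2(\alpha)\dot\alpha^2$. The derivative of $p\exp(-\int_0^\alpha F_1)$ is then $O(\dot\alpha^2)$. Thus a solitary robot with bounded joint rate satisfies
$$|p(t)|\le C(1+t). \tag{8}$$
The same holds for any number of robots on fixed ground, where $\varepsilon=0$.

## III. Exponential acceleration of a pair of robots with a periodic gait

### A. The locked motion

Let $N=2$ and $\alpha_1,\alpha_2>0$. With its joint held fixed, each robot is a rotor turning about a point of the platform. Its inertia, unbalance, angular velocity and angular momentum are
$$I_k=\kappa_k^{-2},\qquad \rho_k=r_k/\kappa_k,\qquad \omega_k=\kappa_ku_k,\qquad P_k=p_k/\kappa_k.$$
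For fixed joints, (5) is Hamiltonian in $(\psi,P)$ with Hamiltonian $E$, and it conserves $L=P_1+P_2$. With $\phi=\psi_2-\psi_1-\pi$, the mass matrix in the variables $\omega$ is
$$\begin{pmatrix}I_1-\varepsilon\rho_1^2&\varepsilon\rho_1\rho_2\cos\phi\\ \varepsilon\rho_1\rho_2\cos\phi&I_2-\varepsilon\rho_2^2\end{pmatrix}. \tag{9}$$
Set
$$D=\rho_1-\rho_2,\qquad K=I_1+I_2-\varepsilon D^2,\qquad \Delta=1-\varepsilon\sum r_k^2.$$

For given $L>0$ and $\phi$, the energy is least when $\omega_1=\omega_2$. It then equals $L^2/2$ divided by the sum of the entries of (9). That sum has its nondegenerate maximum $K$ at $\phi=0$. In the coordinates
$$z=(\phi,y),\qquad y=\frac{P_2}{L}-\frac{I_2+\varepsilon\rho_2D}{K},$$
we can therefore write
$$E=L^2\Big(\frac1{2K}+h(z,\alpha)\Big),$$
where $h$ has a nondegenerate minimum, equal to zero, at $z=0$. We call the states with $z=0$ *locked*. In them the robots circle at a common rate with opposite headings.

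### B. Moving the joints

Two one-forms on the space of joint angles govern the motion near the locked states:
$$\eta=\frac{\varepsilon D}{K}\,(s_2\,d\alpha_2-s_1\,d\alpha_1),\qquad \zeta=-\frac\varepsilon\Delta\sum\kappa_kr_ks_k\,d\alpha_k. \tag{10}$$
The first measures the gain in speed, and the second the gain in phase volume.

**Theorem 1.** *Let $\alpha(t)$ be a smooth $T$-periodic gait with $\alpha_1,\alpha_2>0$. Put $\Lambda=\oint\eta$ and $Z=\oint\zeta$, and suppose that*
$$\Lambda>0,\qquad Z<2\Lambda. \tag{11}$$
*If $|z(0)|$ is small enough and $L(0)$ is large enough, then $z(t)\to0$ exponentially and, for some $C>0$,*
$$E(t)=(C+o(1))\exp\Big(2\int_0^t\eta(\dot\alpha)\,dt\Big). \tag{12}$$
*In particular, the speed of each robot is asymptotically multiplied by $e^\Lambda$ per cycle. The robots and the platform remain in a bounded region.*

*Proof.* By (5), $\dot\psi$ is linear and $\dot P$ is quadratic in $(P,\dot\alpha)$. Sorting terms by their degree in $L$ gives
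$$\dot L=L\beta(z,t)+O(1),\qquad \dot z=L\,\mathbb J\nabla h(z,t)+V(z,t)+O(1/L). \tag{13}$$
Here $\mathbb J$ is the standard symplectic matrix, and $\beta,V$ are smooth and $T$-periodic. All estimates are uniform in $t$, for small $z$ and large $L$.

*Step 1: the gain in speed.* Since $P_k=I_k\omega_k+\rho_kw_k$, equation (5) gives
$$\dot P_k=\tfrac12\dot I_k\omega_k+\dot\rho_kw_k+\rho_k\dot\psi_kw_k^\perp+f_k\dot\alpha_k^2/\kappa_k.$$
At $z=0$, both $\omega_k$ and $\dot\psi_k$ equal $L/K+O(1)$, and
$$w_1=-w_2=-\varepsilon DL/K+O(1),\qquad w_1^\perp=-w_2^\perp=\varepsilon(s_2\dot\alpha_2-s_1\dot\alpha_1).$$
Summing over $k$ yields
$$\beta(0,t)=\frac{\dot K}{2K}+\eta(\dot\alpha), \tag{14}$$
whose mean is $\Lambda/T$.

*Step 2: the transverse contraction.* Suppose that all the $\mathbf e_k$ lie on one line. The operator in (6) multiplies vectors along that line by $\Delta$ and fixes perpendicular vectors. Differentiating (6) at such a state gives
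$$\frac{\partial w_k}{\partial p_k}=-\frac{\varepsilon r_k}\Delta,\qquad \frac{\partial w_k^\perp}{\partial p_k}=0,\qquad \frac{\partial w_k}{\partial\psi_k}=\Big(1+\frac{\varepsilon r_k^2}\Delta\Big)w_k^\perp+\frac{\varepsilon s_k\dot\alpha_k}\Delta.$$
The terms in $w_k^\perp$ cancel from the divergence of (5), leaving
$$\sum\Big(\frac{\partial\dot\psi_k}{\partial\psi_k}+\frac{\partial\dot p_k}{\partial p_k}\Big)=-\frac\varepsilon\Delta\sum(r_kr_k'+\kappa_kr_ks_k)\dot\alpha_k=\frac{\dot\Delta}{2\Delta}+\zeta(\dot\alpha).$$
In the coordinates $(\psi_1,L,z)$, the volume $d\psi\,dp$ has density $L^{N-1}\prod\kappa_k$. Computing the same divergence from (13) and letting $L\to\infty$, we obtain
$$N\beta(0,t)+\operatorname{div}V(0,t)+\frac d{dt}\log\prod\kappa_k.$$
Equating the two expressions and averaging gives
$$\text{mean of }\operatorname{div}V(0,t)=(Z-N\Lambda)/T. \tag{15}$$
We have kept $N$ general for use in Section V. For $N=2$ this mean is negative by (11).

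*Step 3: a Lyapunov function.* We use the usual corrections of averaging theory [12], keeping the remainders explicit because the time interval is infinite.

Let $S(t)$ be the Hessian of $h$ at $0$. Define $\xi(t)$ by $\mathbb JS\xi=-V(0,t)$, and put $x=z-\xi/L$. Since $\dot L/L=O(1)$,
$$\dot x=L\,\mathbb J\nabla h(x,t)+U(x,t)+O(1/L),\qquad U=V+\mathbb J\nabla(\xi\cdot\nabla h).$$
Now $U(0,t)=0$, and the Jacobian $B(t)$ of $U$ at $0$ has trace $\operatorname{div}V(0,t)$. Along solutions,
$$\frac d{dt}h(x,t)=\tfrac12x^{\mathsf T}Qx+O(|x|^3+|x|/L),\qquad Q=\dot S+SB+B^{\mathsf T}S.$$

In coordinates orthonormal for $S$, the field $\mathbb JSx$ is a rotation with nonzero frequency $\Omega=\sqrt{\det S}$. Differentiation along it is invertible on traceless quadratic forms. So there is a quadratic form $\chi(x,t)$, smooth and periodic in $t$, with
$$\tfrac12x^{\mathsf T}Qx=\tfrac12\nu\,x^{\mathsf T}Sx+\nabla\chi\cdot\mathbb JSx,\qquad \nu=\tfrac12\operatorname{tr}(S^{-1}Q)=\dot\Omega/\Omega+\operatorname{tr}B.$$
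The function $\tilde h=h(x,t)-\chi/L$ is comparable to $|x|^2$ and satisfies
$$\frac{d\tilde h}{dt}=\nu\tilde h+O(|x|^3+|x|/L). \tag{16}$$
By (15), the mean of $\nu$ is $\bar\nu=(Z-2\Lambda)/T<0$.

*Step 4: trapping.* Define $A\ge0$ and $\tilde L$ by
$$A^2=\tilde h\exp\int_0^t(\bar\nu-\nu)\,dt,\qquad \tilde L=L\exp\int_0^t\big(\Lambda/T-\beta(0,t)\big)\,dt.$$
Both exponential factors are periodic. From (13) and (16),
$$\dot A\le\tfrac12\bar\nu A+C(A^2+1/\tilde L),\qquad \frac d{dt}\log\tilde L=\frac\Lambda T+O(A+1/\tilde L), \tag{17}$$
the first wherever $A>0$.

Choose $A_0$ small and then $L_0$ large. The region $\{A<A_0,\ \tilde L>L_0\}$ is forward invariant. Within it, $\log\tilde L$ grows at rate at least $\Lambda/(2T)$, and $\dot A\le\bar\nu A/4+C/\tilde L$. Thus $A$ and $z$ decay exponentially. By (17), $\log\tilde L-\Lambda t/T$ then converges at an exponential rate. Together with (14), this proves (12).

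*Step 5: boundedness.* Robot $k$'s center of rotation lies at $i\rho_k\mathbf e_k/m_k$ from its center of mass. By (2), its velocity is $\gamma(t)e^{i\psi_k}$, where
$$\gamma=(b_k+is_k+i\rho_k'-\rho_kg_k)\dot\alpha_k/m_k$$
is smooth and periodic. By Step 4, $\dot\psi_k/\omega_*-1$ decays exponentially, where $\omega_*$ is $e^{\Lambda t/T}$ times a smooth positive periodic function. The velocity is therefore the derivative of $\gamma e^{i\psi_k}/(i\omega_*)$ plus an exponentially small term, so the center of rotation converges. The platform's displacement is bounded too, since the center of mass of the whole system is fixed. ∎

### C. A gait that works for every pair

Condition (11) can be met whatever the parameters. Write
$$\frac{\varepsilon D}K=\frac{\varepsilon\kappa_1(r_1-\kappa_1\rho_2)}{1+\kappa_1^2I_2-\varepsilon(r_1-\kappa_1\rho_2)^2}=\frac{\alpha_1}{(M+m_2)d_1}+O(\alpha_1^2),$$
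using (3). Thus $\eta$ extends analytically across $\alpha_1=0$, as does $\zeta$. In both forms the coefficient of $d\alpha_1$ vanishes on that line. In $\zeta$ the coefficient of $d\alpha_2$ is even in $\alpha_1$. Hence
$$d\eta=\frac{s_2(\alpha_2)}{(M+m_2)d_1}\,d\alpha_1\wedge d\alpha_2,\qquad d\zeta=0\qquad\text{at }\alpha_1=0. \tag{18}$$
By (3), $s_2<0$. Stokes' theorem, applied to a small clockwise circle near this line, gives the following.

**Corollary 1.** *Take any two robots, any $M>0$ and any $a_2\in(0,\alpha_{\max})$. For all sufficiently small $a_1>0$ and all $\delta\in(0,a_1)$, the gait*
$$\alpha_1=a_1+\delta\sin t,\qquad \alpha_2=a_2+\delta\cos t \tag{19}$$
*has $\Lambda>|Z|$, so Theorem 1 applies. Moreover,*
$$\frac\Lambda{\pi\delta^2}\to\frac{|s_2(a_2)|}{(M+m_2)d_1}\qquad\text{as }a_1\to0.$$

For the parameters simulated in [1] and $a_2=\pi/2$, the limit is $1/(6\sqrt2)$.

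The unequal mean bends in (19) matter. If identical robots follow one sinusoid with a phase lag, exchanging them preserves $\eta$ and reverses the loop, so $\Lambda=0$.

## IV. Starting the acceleration from an arbitrary state

For a symmetric robot, reflection in the bisector of the joint reverses $X$ and preserves $Y$. Therefore $b=g=f=0$, and $\mathbf e$ is perpendicular to this axis of symmetry.

Call a pair *deadlocked* if both robots are symmetric, $p=0$ and $\sin\phi=0$. Equations (5) and (6) are then solved by $p=0$, $w_k=0$ and constant $\psi$, whatever the gait. This is the only obstruction.

**Theorem 2.** *Let $\alpha^*$ be a gait satisfying the hypotheses of Theorem 1. From every state that is not deadlocked, there is a gait that equals $\alpha^*(c(t-t_0))$ for $t\ge t_0$, for some $c>0$ and $t_0\geq 0$, along which the conclusions of Theorem 1 hold after time $t_0$.*

In particular, two symmetric robots can start each other, although neither could start rolling alone.

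*Proof.* We show how to leave rest, how to steer, and how to join the periodic gait.

*Step 1: a robot with $b\equiv0$ is symmetric.* Its angular momentum about its center of mass is $j_t\dot\theta+j_h(\dot\theta+\dot\alpha)$, where
$$j_t=J_t+\frac{m_tm_h}m\ell_tn_h,\qquad j_h=J_h+\frac{m_tm_h}m\ell_hn_t.$$
Since $X$ is a rigid motion, $0=\langle X,Y\rangle$ equals $rb/m$ plus $\kappa$ times the angular momentum of $Y$. So if $b\equiv0$ and $\alpha\ne0$, the links' angular velocities along $Y$ are proportional to $(-j_h,j_t)$.

Put $\tau=\cos\alpha$. By (1), the condition $b=0$ becomes
$$m_t(\ell_hj_t-\tau\ell_tj_h)(m_tn_t+\tau m_hn_h)+m_h(\tau\ell_hj_t-\ell_tj_h)(m_hn_h+\tau m_tn_t)=0.$$
The left side is a polynomial in $\tau$, so it vanishes for all $\tau$. At $\tau=-1$ it is $m^2(\ell_hJ_t+\ell_tJ_h)(\ell_h-\ell_t)$, so $\ell_h=\ell_t$. At $\tau=1$ it is $m^2d(\ell_hJ_t-\ell_tJ_h)$, so $J_h=J_t$. Then $\tau=0$ gives $m_h=m_t$.

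*Step 2: leaving rest.* Suppose that $p$ stays zero under every gait from a given state. We prove that the state is deadlocked.

With $p=0$, the first equation in (5) is an analytic driftless system with controls $\dot\alpha$. Its reachable set $\mathcal O$ projects onto all joint angles. By the orbit theorem [13], each orbit of a family of analytic vector fields is a connected immersed analytic submanifold. So if a product of analytic functions vanishes on $\mathcal O$, one factor vanishes identically.

Write $W=W_1\dot\alpha_1+W_2\dot\alpha_2$, and put $w_{kl}=\langle\mathbf e_k,W_l\rangle$ and $w_{kl}^\perp=\langle i\mathbf e_k,W_l\rangle$. By (3), (6) and the oddness of $b$, we have $W_l=O(\alpha_l)$, and $W_l\ne0$ when $\alpha_l\ne0$. For $l\ne k$, the coefficients of $\dot\alpha_l^2$ and $\dot\alpha_k\dot\alpha_l$ in $\dot p_k$ must vanish on $\mathcal O$:
$$\kappa_kr_k^2w_{kl}w_{kl}^\perp=0,\qquad (r_k'-\kappa_kr_k^2w_{kk}^\perp)\,w_{kl}+r_k(g_k-\kappa_kr_kw_{kk})\,w_{kl}^\perp=0.$$

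If $w_{kl}^\perp\equiv0$, then $w_{kl}\not\equiv0$, so $r_k'=\kappa_kr_k^2w_{kk}^\perp=O(\alpha_k^2)$. This is impossible, because (3) gives $r_k''(0)\neq0$. Hence $w_{kl}\equiv0$ and $g_k\equiv\kappa_kr_kw_{kk}$, for both $k$. By (5), both headings are constant on $\mathcal O$.

Equation (6) now reduces to
$$W_l=-\varepsilon\Big(\frac{b_l}{1-\varepsilon r_l^2}+is_l\Big)\mathbf e_l.$$
The condition $w_{kl}=0$ therefore reads
$$\frac{b_l\cos\phi}{1-\varepsilon r_l^2}=\pm s_l\sin\phi\qquad\text{for all }\alpha_l,$$
with $\phi$ constant. The left side is odd in $\alpha_l$ and the right side is even, so both vanish. Thus $\sin\phi=0$ and $b_l\equiv0$. By Step 1, the state is deadlocked.

*Step 3: steering.* We may now assume that the state is moving. By (7), it is still moving after both joints are straightened sufficiently slowly. We claim that from a moving state with $\alpha=0$ one can approach any other $(\phi,p)$ with $\alpha=0$ and the same energy.

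Use the gait $\alpha(t)=\sigma a(\sigma t)$, where the profile $a$ is smooth and supported in $(0,1)$. As $\sigma\to0$, equations (5) in the time $\sigma t$ converge, uniformly on compact sets, to the system with vector field $\sum\kappa_k'(0)a_ku_k\Theta_k$. Here
$$\Theta_1=-\partial_\phi+\mu u_2\sin\phi\,\partial_{p_1},\qquad \Theta_2=\partial_\phi-\mu u_1\sin\phi\,\partial_{p_2},$$
with $\mu=\varepsilon\sqrt{m_1m_2}$, and
$$p_k=(1-\varepsilon m_k)u_k+\mu u_l\cos\phi\qquad(l\neq k). \tag{20}$$
Both fields preserve $E$, whose positive level sets in $(\phi,p)$ are two-dimensional tori. Suitable profiles realize every finite composition of the flows of $\pm u_1\Theta_1$ and $\pm u_2\Theta_2$.

The fields $u_1\Theta_1$ and $u_2\Theta_2$ are independent where $u_1u_2\sin\phi\ne0$, and every orbit meets this set. To see this, suppose for instance that $u_1\ne0$. Flowing along $u_1\Theta_1$ changes $\phi$ and fixes $p_2$. If $u_2$ vanished along an arc of this flow, then $p_1$ would be fixed too, and (20) would force $\cos\phi$ to be constant, a contradiction. Every orbit is therefore open, and the connected torus is a single orbit. This proves the claim.

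*Step 4: joining the gait.* Take a locked state at $\alpha^*(0)$ with $L$ large. It lies in the open set of initial states in Theorem 1. Integrate backward from it along a fixed gait from $0$ to $\alpha^*(0)$. By (7), we obtain a moving state with $\alpha=0$, and a whole neighborhood of this state is carried into the open set.

Choose the scaling factor $c$ so that this state has the energy available in Step 3. Step 3 then leads into its neighborhood. ∎

The accelerating robots travel in circles, but they can spend their speed on distance.

**Corollary 2.** *Impose $|\dot\alpha|\le1$. For a pair at rest and not deadlocked, the least time needed to bring both robots to distance at least $R$ from their starting points on the platform is of order $\log R$ as $R\to\infty$. A solitary robot needs time at least a constant times $\sqrt R$.*

*Proof.* The lower bounds follow from (7) and (8).

For the upper bound, slow the gait of Theorem 2 until $|\dot\alpha|\le1$. Scaling permits this because the initial state is at rest. In time $O(\log R)$ the energy reaches $R^2$, with both robots still in a bounded region. Straighten the joints in bounded time. By (7), $E$ remains comparable to $R^2$.

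By Step 3 and compactness, finitely many profiles $a$ suffice to carry every point of the torus $E=1$ close to the point at which both robots roll forward with equal speeds and headings. Apply the appropriate gait $\alpha=E^{-1/2}a(t)$ for unit time, with $E$ evaluated at its start. This is the scaled version of the gait in Step 3, and it obeys the bounds on $\alpha$ and $\dot\alpha$ for large $R$.

Each robot has now moved a distance $O(R)$ and rolls straight at a speed comparable to $R$. A bounded time of coasting completes the trip. ∎

## V. Exponential acceleration of a leader with many followers

Now let robot 1 be arbitrary and let robots $2,\dots,N$ be identical, all using the gait $\alpha_2(t)$. Followers with the same heading and momentum keep them in common. They act as one robot whose masses and inertias are multiplied by $N-1$. In this section, the symbols of Section III refer to the pair formed by the leader and this combined robot. It remains to show that the followers do not drift apart in phase when perturbed.

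**Theorem 3.** *For every $N\ge3$ and all positive parameters, there is a gait (19), with $\delta$ arbitrarily small, for which (12) holds with $\Lambda>0$ on a nonempty open set of initial states of the whole school. On this set, every follower locks in antiphase with the leader at an exponential rate.*

*Proof.* Put $L=\sum P_k$. Let $z$ consist of the angles $\phi_k=\psi_k-\psi_1-\pi$ and the deviations $y_k$ of $P_k/L$ from their locked values, for $k\ge2$. Equations (13), (14) and (15) continue to hold.

Permutations of the followers split $z$ into a mean part in $\mathbb R^2$ and a difference part in $\mathbb R^2\otimes\mathbb R^{N-2}$. Label these $\mathrm m$ and $\mathrm d$. The action on $\mathbb R^{N-2}$ is nontrivial and absolutely irreducible. Hence every equivariant matrix, in particular $S$, has the form $S_{\rm m}\oplus(S_{\rm d}\otimes\mathrm{Id})$ with $2\times2$ blocks. The blocks of $S$ are diagonal because $h$ is even in $\phi$, and their $yy$ entries are positive.

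We first compute the two frequencies for fixed joints, writing $\omega=L/K$. For the pair, (9) gives $h_{\phi\phi}=\varepsilon\rho_1\rho_2/K^2$ and $h_{yy}=K/(I_1I_2\Delta)$. A difference perturbation leaves $W$ unchanged to first order, so (4) gives $I_2\ddot\phi_k=-\varepsilon D\rho_2\omega^2\phi_k$. For small $\alpha_1$ we have $D>0$, so $S$ is positive definite, and
$$\frac{\Omega_{\rm m}^2}{\Omega_{\rm d}^2}=\frac{\rho_1K}{DI_1\Delta}\ \longrightarrow\ \frac{1-\varepsilon m_1}{1-\varepsilon m_1-\varepsilon r_2^2}\qquad(\alpha_1\to0).$$
The limit exceeds $1$ and is not constant in $\alpha_2$. Choose $a_2$ so that it is neither $4$ nor $9$, and then take $a_1$ small. Along the gait (19), there is no nontrivial integer relation $k\Omega_{\rm m}+l\Omega_{\rm d}=0$ with $|k|+|l|\le4$.

Let $H_{\rm m}+H_{\rm d}$ be the quadratic part of $h$. On polynomials of degree at most four, the Poisson bracket with it is semisimple, with eigenvalues $i(k\Omega_{\rm m}+l\Omega_{\rm d})$, $|k|+|l|\le4$. Its kernel therefore consists of polynomials commuting with both $H_{\rm m}$ and $H_{\rm d}$. Two steps of Birkhoff normalization [12], smooth and periodic in $t$, remove all other cubic and quartic terms from $h$. Pulling back gives functions
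$$h_\bullet=H_\bullet+O(|z|^3),\qquad \{h_\bullet,h\}=O(|z|^5),\qquad \bullet\in\{\mathrm m,\mathrm d\}.$$

Define $x$ and $B$ as in Step 3 of Theorem 1. The matrix $B$ is equivariant, so that step applies to each block. It gives functions $\tilde h_\bullet=h_\bullet(x,t)-\chi_\bullet/L$ with
$$\frac{d\tilde h_\bullet}{dt}=\nu_\bullet\tilde h_\bullet+O(L|x|^5+|x|^3+|x|/L),\qquad \nu_\bullet=\dot\Omega_\bullet/\Omega_\bullet+\operatorname{tr}B_\bullet.$$
Equation (15) for the pair, with Corollary 1, gives $\bar\nu_{\rm m}=(Z-2\Lambda)/T<-\Lambda/T$. Equation (15) for the school gives $\bar\nu_{\rm m}+(N-2)\bar\nu_{\rm d}=(Z-N\Lambda)/T$. Hence $\bar\nu_{\rm d}=-\Lambda/T$.

Put $A^2=\sum_\bullet\tilde h_\bullet\exp\int_0^t(\bar\nu_\bullet-\nu_\bullet)\,dt$, which is comparable to $|x|^2$. Each $\tilde h_\bullet$ is nonnegative up to $O(|x|^3+|x|^2/L)$, so
$$\dot A\le-\frac\Lambda{2T}A+C\big(\tilde LA^4+A^2+1/\tilde L\big).$$
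The second relation in (17) is unchanged. On the surface $A=\tilde L^{-2/5}$, these give
$$\frac d{dt}\log\big(A\tilde L^{2/5}\big)\le-\frac\Lambda{10T}+O(\tilde L^{-1/5}).$$
For large $L_0$, the nonempty open region $\{A<\tilde L^{-2/5},\ \tilde L>L_0\}$ is therefore forward invariant. In it $\tilde L$ grows and $A$ decays exponentially, and (12) follows as before. ∎

## VI. Conclusions and future work

On a free platform, one companion raises the attainable growth of a robot's speed from at most linear to exponential, which is the fastest order that bounded joint rates allow. Once started, the acceleration needs no feedback, and it is available for every geometry and every finite platform mass.

These results concern the ideal model. Wheel forces and joint torques grow with the energy, so a physical system could follow them only until it slips or saturates, and friction is known to stop the acceleration of a single roller racer [3]. Our periodic gaits also keep each joint bent to one side. For the undulating gaits of [1], the locked motion degenerates whenever a joint passes through $\alpha=0$. We have not determined the long-time growth in that case.
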